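# Determining the price of doing slightly better at a point in normal mean estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimensions one and two, the usual estimator of a normal mean is admissible. Lowering its risk by $t$ at a predicted point therefore raises the maximum risk by some amount $s_d(t)$. Bickel (1983) studied this price on the line and found its asymptotics for the largest improvements. To our knowledge, its order of magnitude for small improvements has remained open. We prove that, as $t\to0$,
$$s_1(t)=\frac{\pi^2t^2}{4\,\big(\log(1/t)+3\log\log(1/t)+O(1)\big)}\qquad\text{and}\qquad s_2(t)=t^{(1+o(1))/t}.$$
The first formula also gives the minimax risk for sparse normal means as the fraction of zeros tends to zero. Our extension to hierarchical predictions adapts the analysis of prediction accuracy that Yoshinaga and Kawase (2026) developed for online algorithms. We show that a prediction of low accuracy is governed by a linear program over band-limited functions, whose primal solutions give estimators and whose dual solutions give priors. On the line, this program determines the asymptotic value of every hierarchy of bounded prediction sets.

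## 1 Introduction

Let $X\sim N(\theta,I_d)$. The risk of an estimator $A$ is $R(A,\theta)=\mathbb E_\theta|A(X)-\theta|^2$, and its *robustness* is $r(A)=\sup_\theta R(A,\theta)$. The estimator $X$ has constant risk $d$ and is minimax. When a particular value such as $\theta=0$ is predicted, one would like to do better there. For $d\ge3$ this can be done for free [13]. For $d\le2$ it cannot, because $X$ is admissible [23]. The following quantity measures the cost.

**Definition 1** (Price of doing well at a point [3]). For $0<t<d$, let
$$s_d(t)=\inf\{r(A)-d : R(A,0)\le d-t\}.$$

Bickel [3] showed that $s_1(t)\sim2\log\frac1{1-t}$ as $t\to1$, a rate attained by soft thresholding. Small $t$ behaves differently. There, soft thresholding pays $(\pi/8+o(1))t^2$, whereas Bickel showed that $s_1(t)=o(t^2)$ and that the exponent $2$ cannot be raised. This leaves the order of $s_1(t)$ undetermined. It is the basic quantitative question about admissibility: how much worst-case risk does a small amount of superefficiency cost?

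This question has a counterpart in *algorithms with predictions*. Sun et al. [25] evaluate an online algorithm against the worst distribution under which a prediction holds with a given probability, called its *accuracy*. Yoshinaga and Kawase [26] treat the accuracy as a variable. For nested predictions, they write the objective as a convex combination of worst-case values. They then use a dual linear program (LP) to describe the accuracies at which a target cannot be beaten. For ski rental, this identifies a *critical accuracy* below which a prediction is worthless.

The corresponding quantity in estimation is the following.

**Definition 2** (Gain of a point prediction). For an accuracy $0<\eta<1$, let
$$G_d(\eta)=d-\inf_A\ \sup_{\Pi:\ \Pi(\{0\})\ge\eta}\int R(A,\theta)\,d\Pi(\theta),$$
where $\Pi$ ranges over probability measures.

Here the critical accuracy is zero, and the question becomes how fast the gain grows from that point. Answering it determines $s_d(t)$ for small $t$. The estimation problem is not an LP, but we show that it becomes one in this limit.

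### 1.1 Our results

In Section 3, we introduce an LP over nonnegative functions of bandwidth $\omega$, with value $\Lambda_\omega$. We characterize the accuracies for which $\Lambda_\omega\le p$ by a linear system in a measure (Theorem 2).

In Section 4, we treat the line. We prove the expansion of $s_1(t)$ stated in the abstract, together with
$$G_1(\eta)=\frac{\eta^2}{\pi^2}\Big(\log\frac1\eta+2\log\log\frac1\eta+O(1)\Big)$$
(Theorem 3). The number $1-G_1(\eta)$ is the scalar minimax risk for sparse normal means when a fraction $\eta$ of the means vanish [8]. Optimally tuned soft thresholding gains only $(2/\pi+o(1))\eta^2$, so it loses an unbounded factor. We also show that every hierarchy of predictions in a fixed bounded interval has gain $(4+o(1))\Lambda_\omega^2$, where $e^{-\omega^2}$ is its largest accuracy (Theorem 4). For nested intervals, we evaluate this expression explicitly (Corollary 5).

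In Section 5, we treat the plane. We prove that $s_2(t)=t^{(1+o(1))/t}$ and
$$G_2(\eta)=(1+o(1))\,\eta\,\frac{\log\log(1/\eta)}{\log(1/\eta)}$$
(Theorem 6). This is a sharp quantitative form of Stein's admissibility theorem.

### 1.2 Related work

Compromises between Bayes and minimax risk, including the convex-combination form for a single prediction, go back to Hodges and Lehmann [12]. Efron and Morris [9] proposed limited translation rules for this purpose. Computing $G_1$ is equivalent to a Fisher information problem of Mallows [19], whose solution is discrete by a theorem of Bickel and Collins [4]. Johnstone [15] obtained refined asymptotics as $\eta\to1$, and the constrained risk inequality of Brown and Low [6] likewise addresses large improvements. For fixed parameters, optimal rules are computed numerically in [1, 8, 17]. The related expansion for a bounded mean is due to Bickel [2].

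The closest earlier result is the small-$t$ bound of [3]. Our account of that paper is from memory, and no proof below depends on it. We know of no later improvement, and of no sharp result in the plane.

Several ingredients are borrowed. Band-limited deconvolution kernels come from density estimation [22] and have been used to estimate the proportion of nonzero means [14]. Poisson summation for equally spaced Gaussian mixtures appears, for example, in [16]. For a single point, our LP is Turán's extremal problem for the ball [11, 18, 20], whose dual solutions also occur in sphere packing [7]. The connection between admissibility and Dirichlet integrals is Brown's [5]. The contrast between the two dimensions parallels that for weakly coupled Schrödinger operators [21].

## 2 Preliminaries

From now on $d\in\{1,2\}$. Logarithms are natural, and we abbreviate $\ell=\log(1/t)$ and $L=\log(1/\eta)$. The letter $C$ denotes constants that may change from line to line. They are absolute unless a dependence is indicated. Let $\varphi_v$ be the density of $N(0,vI_d)$, and let $\varphi=\varphi_1$.

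A *hierarchical prediction profile* $(\boldsymbol\Theta,\boldsymbol\eta)$ consists of nonempty compact sets $\Theta_1\subseteq\dots\subseteq\Theta_n\subset\mathbb R^d$ and accuracies $0=\eta_0\le\eta_1\le\dots\le\eta_n$, with $0<\eta_n<1$. In the notation of [26], $\eta_i=1-\delta_i$. Let $\mathcal D$ be the set of probability measures with $\Pi(\Theta_i)\ge\eta_i$ for all $i$. The *consistencies* and the *gain* are
$$c_i(A)=\sup_{\theta\in\Theta_i}R(A,\theta),\qquad G(\boldsymbol\Theta,\boldsymbol\eta)=d-\inf_A\sup_{\Pi\in\mathcal D}\int R(A,\theta)\,d\Pi.$$

We use three classical facts. First, $r(A)\ge d$ for every $A$. Second, if $A(x)=x+g(x)$ with $g$ bounded and Lipschitz, then Stein's identity [24] gives
$$R(A,\cdot)=d+(2\operatorname{div}g+|g|^2)*\varphi. \tag{1}$$
Third, put $I(f)=\int|\nabla f|^2/f$. Brown's identity for the Bayes risk [5] gives, for every estimator $A$ and finite measure $\Pi$,
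$$\int(R(A,\theta)-d)\,d\Pi\ge-I(\Pi*\varphi). \tag{2}$$

We write $\hat F(\xi)=\int F(\theta)e^{-i\xi\cdot\theta}d\theta$. Let $\mathcal V_\omega$ be the space of real, continuous, integrable functions $F$ with $\hat F(\xi)=0$ for $|\xi|\ge\omega$. Such functions have bounded derivatives of all orders.

We fix two members of $\mathcal V_1$. The first is a Schwartz function $V$ with $0\le V\le V(0)=1$. It is obtained by squaring the inverse transform of a smooth, even, nonnegative bump supported in $|\xi|<1/2$, and normalizing. The second is $M=V*(1+|\cdot|^2)^{-2}$, which satisfies $M(\theta)\ge(1+|\theta|^2)^{-2}/C$.

## 3 Structures of the gain

In this section, we describe certificates for lower and upper bounds on the gain, and the LP from which we will obtain them.

### 3.1 Convex combination representation

The following is [26, Theorem 3], with the risk in place of the competitive ratio.

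**Theorem 1** ([26]). *For every estimator $A$,*
$$\sup_{\Pi\in\mathcal D}\int R(A,\theta)\,d\Pi=\sum_{i=1}^n(\eta_i-\eta_{i-1})\,c_i(A)+(1-\eta_n)\,r(A).$$

*Proof.* If $r(A)=\infty$, both sides are infinite. Otherwise put $c_{n+1}=r$. Then $R\le r-\sum_{i=1}^n(c_{i+1}-c_i)\mathbf 1_{\Theta_i}$, and integration gives the upper bound. For the lower bound, place mass $\eta_i-\eta_{i-1}$ at a near-maximizer of $R$ in $\Theta_i$, and place the remaining mass at a near-maximizer in $\mathbb R^d$. ∎

For a continuous function $K\ge0$, define
$$\operatorname{val}(K)=\sum_{i=1}^n(\eta_i-\eta_{i-1})\min_{\Theta_i}K.$$
For $\alpha>0$, Theorem 1 gives
$$R(A,\cdot)\le d+s-4\alpha K\quad\Longrightarrow\quad G(\boldsymbol\Theta,\boldsymbol\eta)\ge4\alpha\operatorname{val}(K)-s. \tag{3}$$
For a point prediction, Theorem 1 and $r(A)\ge d$ give
$$G_d(\eta)+s_d(t)\ge\eta t\qquad\text{for all }\eta,t. \tag{4}$$
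Thus an upper bound on either function yields a lower bound on the other. Upper bounds on the gain come from priors.

**Lemma 1.** *If a measure $\Pi$ has total mass at most $1$ and $\Pi(\Theta_i)\ge\eta_i$ for all $i$, then $G(\boldsymbol\Theta,\boldsymbol\eta)\le I(\Pi*\varphi)$.*

*Proof.* Given $A$ and $\epsilon>0$, put the missing mass at a point where the risk of $A$ is at least $d-\epsilon$. The result lies in $\mathcal D$. By (2), its average risk is at least $d-\epsilon-I(\Pi*\varphi)$. ∎

### 3.2 LP formulation and a characterization of prediction accuracies

The motivation for the LP is as follows. If the quadratic term in (1) were absent, any risk reduction $4\alpha K$ could be obtained by deconvolution. Deconvolution amplifies frequency $\xi$ by $e^{|\xi|^2/2}$, so the quadratic term limits the usable frequencies. For $\omega\ge1$, we therefore consider
$$\Lambda_\omega=\sup\Big\{\operatorname{val}(K):\ K\in\mathcal V_\omega,\ K\ge0,\ \int K=1\Big\}. \tag{5}$$
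This is an LP once a variable is introduced for each minimum.

Call a nonnegative Radon measure $\nu$ *$\omega$-flat* if every Schwartz function $F\in\mathcal V_\omega$ is $\nu$-integrable and satisfies $\int F\,d\nu=\int F\,d\theta$. The next result is the counterpart of [26, Theorem 5].

**Theorem 2.** *For $p>0$, we have $\Lambda_\omega\le p$ if and only if there is an $\omega$-flat measure $\nu$ such that $p\,\nu(\Theta_i)\ge\eta_i$ for all $i$.*

The proof is given in Appendix A.1.

### 3.3 From LP solutions to kernels and priors

For $\sigma\ge1$, put $w(\theta)=e^{-|\theta|^2/(2\sigma^2)}$ and $v=\sigma^2/(1+\sigma^2)$. We say that $\nu$ has *ripple at most $\tau$ at scale $\sigma$* if $\zeta=\nu*\varphi_v-1$ satisfies $|\zeta|+|\nabla\zeta|\le\tau$ everywhere. The following Fourier estimates are proved in Appendix A.2.

**Lemma 2.** *Let $\omega\ge2$.*

*(a) Suppose that $K\in\mathcal V_\omega$ and $\int(1+|\theta|^2)^2|K|\le B$. Define $k$ by $\hat k=\hat Ke^{|\xi|^2/2}$. Then $k*\varphi=K$, $\int k=\int K$, and*
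$$|k(x)|\le CB\omega^6e^{\omega^2/2}(1+|x|^2)^{-2}.$$

*(b) For $0<\beta\le1$ and $\sigma\ge1$, every $\omega$-flat measure has ripple at most $C_\beta\,\omega^Ce^{-v(\omega-\beta)^2/2}$ at scale $\sigma$.*

Our priors are slowly varying densities whose central part is replaced by a flat measure. The next lemma bounds the Fisher information added by this replacement.

**Lemma 3.** *Let $\nu$ have ripple at most $\tau\le1/2$ at scale $\sigma$, and let $p>0$. Let $q\ge pw$ be an integrable $C^1$ function with bounded gradient. Put*
$$d\Pi=(q-pw)\,d\theta+pw\,d\nu,\qquad f=\Pi*\varphi.$$
*Then $\Pi$ has mass at most $\int q+Cp\sigma^d\tau$, and*
$$\sqrt{I(f)}\le(1+\tau)\Big(\sqrt{I(q)}+C\tau\sqrt{p\sigma^d}\Big). \tag{6}$$
*If $|\nabla q|\le\lambda q$, then also*
$$I(f)\le(1+2\tau)\Big(\lambda^2\int q+Cp\sigma^d\tau(\lambda+\tau)\Big). \tag{7}$$

*Proof.* Let $W=w*\varphi=v^{d/2}e^{-|x|^2/(2+2\sigma^2)}$ and $f_0=q*\varphi\ge pW$. Completing the square gives $w(\theta)\varphi(x-\theta)=W(x)\varphi_v(vx-\theta)$. Hence $f=f_0+f_1$, where $f_1(x)=pW(x)\zeta(vx)$. We have
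$$|f_1|\le p\tau W\le\tau f_0,\qquad|\nabla f_1|\le p\tau W\,(1+|x|/\sigma).$$
The first inequality gives the mass bound, and also
$$I(f)\le\frac1{1-\tau}\int\frac{|\nabla f_0+\nabla f_1|^2}{f_0}.$$
The second gives
$$\int|\nabla f_1|\le Cp\sigma^d\tau,\qquad\int\frac{|\nabla f_1|^2}{f_0}\le Cp\sigma^d\tau^2.$$
By the Cauchy–Schwarz inequality, $I(f_0)\le I(q)$. The triangle inequality in $L^2(dx/f_0)$ now proves (6). For (7), expand the square and use $|\nabla f_0|\le\lambda f_0$. ∎

## 4 Application: Normal mean on the line

In this section $d=1$. Section 4.1 constructs estimators and priors. Section 4.2 applies them to a point prediction, and Section 4.3 to hierarchical predictions.

### 4.1 Construction of estimators and priors

The main difficulty for the estimator is that $g$ oscillates with an amplitude far larger than its limiting value. We cancel the excess of $g^2$ pointwise by adding a small monotone term to $g$.

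**Lemma 4.** *Let $k$ be bounded, continuous and integrable, with $\int k=1$. For $\alpha,\kappa>0$, put*
$$u(x)=\int_{-\infty}^xk-\mathbf 1_{x>0},\qquad\gamma=2\alpha\int_{\{|u|>\kappa\}}(|u|+u^2).$$
*If $\gamma\le1$, then some estimator satisfies*
$$R(A,\cdot)\le1+\alpha^2(1+\gamma+2\kappa)^2-4\alpha\,k*\varphi.$$

*Proof.* Define $z$ by $z(-\infty)=-\gamma$ and $z'=4\alpha(|u|+u^2)\mathbf 1_{|u|>\kappa}$. Then $|z|\le\gamma$. The function
$$g(x)=-\alpha\Big(2\int_{-\infty}^xk-1+z(x)\Big)$$
is bounded and Lipschitz, and it equals $-\alpha(\operatorname{sgn}x+2u+z)$ for $x\ne0$. Thus $g^2\le\alpha^2(1+\gamma+2|u|)^2$ almost everywhere.

Where $|u|\le\kappa$, this bound is at most $\alpha^2(1+\gamma+2\kappa)^2$. Elsewhere it is at most
$$\alpha^2(1+\gamma)^2+8\alpha^2(|u|+u^2)=\alpha^2(1+\gamma)^2+2\alpha z'.$$
Since $2g'=-4\alpha k-2\alpha z'$, we obtain $2g'+g^2\le\alpha^2(1+\gamma+2\kappa)^2-4\alpha k$ almost everywhere. Apply (1). ∎

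**Lemma 5.** *Let $\Theta_n\subseteq[-D,D]$, let $\sigma$ exceed a sufficiently large absolute constant, and let $0<p\le\sigma^{-4}$. Suppose that $\nu$ has ripple at most $\tau\le1/2$ at scale $\sigma$, and that $pe^{-D^2/(2\sigma^2)}\nu(\Theta_i)\ge\eta_i$ for all $i$. Then*
$$G(\boldsymbol\Theta,\boldsymbol\eta)\le4p^2(1+C\sigma^{-2}+C\sigma\tau)+Cp\sigma\tau^2.$$

*Proof.* Let $\lambda=2p(1+\sigma^{-2})$ and $q(\theta)=p\exp(-\lambda(\sqrt{1+\theta^2}-1))$. Then $|q'|\le\lambda q$. Since $\lambda\sigma^2\le1$, we have $q\ge pe^{-\lambda\theta^2/2}\ge pw$. Moreover,
$$\int q\le\frac{2pe^\lambda}{\lambda}=1-\sigma^{-2}+O(\sigma^{-4}).$$
The measure $\Pi$ of Lemma 3 therefore has mass at most $1-\sigma^{-2}+O(\sigma^{-3})\le1$. It satisfies $\Pi(\Theta_i)\ge\eta_i$ by assumption. Apply Lemma 1 and (7). ∎

### 4.2 The price of doing well at a point

For a point prediction, we use the Fejér kernel and the lattice measure
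$$K_\omega(\theta)=\frac{\omega}{2\pi}\Big(\frac{\sin(\omega\theta/2)}{\omega\theta/2}\Big)^2,\qquad\nu_\omega=h\sum_{j\in\mathbb Z}\delta_{jh},\qquad h=\frac{2\pi}{\omega},$$
where $\delta_x$ is the unit mass at $x$. We have $\hat K_\omega=(1-|\xi|/\omega)_+$, and $\nu_\omega$ is $\omega$-flat by Poisson summation. Since $K_\omega(0)\,\nu_\omega(\{0\})=1$, they form an optimal primal–dual pair.

**Theorem 3.** *As $t\to0$ and $\eta\to0$,*
$$s_1(t)=\frac{\pi^2t^2}{4(\ell+3\log\ell+O(1))},\qquad G_1(\eta)=\frac{\eta^2}{\pi^2}\big(L+2\log L+O(1)\big).$$

*Proof.* **Upper bound on $s_1$.** Choose
$$\omega^2=\ell+3\log\ell,\qquad\kappa=\omega^{-2},\qquad\alpha=\frac{\pi t}{2\omega}(1+\omega^{-2}).$$
Define $k$ by $\hat k=(1-|\xi|/\omega)_+e^{\xi^2/2}$, so that $k*\varphi=K_\omega$. We estimate $\gamma$ in Lemma 4.

Both $\hat k$ and its distributional second derivative have total mass at most $H=C\omega^3e^{\omega^2/2}$ in absolute value. Hence $|k(x)|\le H/(1+x^2)$, and $\int k=\hat k(0)=1$. It follows that $|u(x)|\le CH/(1+|x|)$, and so
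$$\int_{\{|u|>\kappa\}}|u|\le CH\log(CH/\kappa)\le C\omega^5e^{\omega^2/2}.$$

Since $u'=k-\delta_0$, Plancherel's theorem gives
$$\int u^2=\frac1{2\pi}\int\frac{(\hat k(\xi)-1)^2}{\xi^2}\,d\xi.$$
On $|\xi|\le1$ we have $|\hat k-1|\le C|\xi|$, so the range $|\xi|\le\omega/2$ contributes $O(e^{\omega^2/4})$. The range $|\xi|\ge\omega$ contributes $O(1)$. In the remaining range, write $|\xi|=\omega-y$ with $0\le y\le\omega/2$. Then $\xi^2\le\omega^2-\omega y$, and
$$\frac{\hat k(\xi)^2}{\xi^2}\le4\omega^{-4}y^2e^{\omega^2-\omega y}.$$
Integration gives $\int u^2\le C\omega^{-7}e^{\omega^2}$. Since $e^{\omega^2}=\ell^3/t$, we conclude that
$$\gamma\le C\,\frac t\omega\,\omega^{-7}\,\frac{\ell^3}{t}\le C\omega^{-2}.$$

Lemma 4 now gives $R\le1+\alpha^2(1+C\omega^{-2})-4\alpha K_\omega$. We have $4\alpha K_\omega(0)=t(1+\omega^{-2})$ and $\alpha^2=O(t^2\omega^{-2})$, so $R(A,0)\le1-t$ for small $t$. As $K_\omega\ge0$,
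$$s_1(t)\le\alpha^2(1+C\omega^{-2})\le\frac{\pi^2t^2}{4(\ell+3\log\ell-C)}. \tag{8}$$

**Upper bound on $G_1$.** Now choose $\omega^2=L+2\log L$, $\sigma=\omega$ and $p=\eta\omega/(2\pi)$. Then $p\,\nu_\omega(\{0\})=\eta$. Poisson summation gives
$$(\nu_\omega*\varphi_v)(x)-1=2\sum_{m\ge1}e^{-vm^2\omega^2/2}\cos(m\omega x).$$
Since $v\omega^2\ge\omega^2-1$, the ripple is at most $\tau=C\omega e^{-\omega^2/2}=C\omega\sqrt\eta/L$. Thus $\sigma\tau=o(\omega^{-2})$ and
$$p\sigma\tau^2\le C\eta^2\omega^4/L^2\le C\eta^2.$$
Lemma 5 with $D=0$ gives
$$G_1(\eta)\le\frac{\eta^2}{\pi^2}(L+2\log L+C). \tag{9}$$

**Lower bounds.** Given $t$, put $\Omega=\ell+3\log\ell$ and $\eta=\pi^2t/(2\Omega)$. Then $L=\ell+\log\ell+O(1)$, so $L+2\log L=\Omega+O(1)$. By (4) and (9),
$$s_1(t)\ge\frac{\pi^2t^2}{2\Omega}-\frac{\pi^2t^2(\Omega+C)}{4\Omega^2}=\frac{\pi^2t^2}{4(\Omega+O(1))}.$$
Given $\eta$, put instead $\Omega=L+2\log L$ and $t=2\eta\Omega/\pi^2$. Then $\ell+3\log\ell=\Omega+O(1)$. By (4) and (8),
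$$G_1(\eta)\ge\frac{2\eta^2\Omega}{\pi^2}-\frac{\eta^2\Omega^2}{\pi^2(\Omega-C)}=\frac{\eta^2}{\pi^2}(\Omega+O(1)).\qquad∎$$

### 4.3 Hierarchical predictions

Fix $D\ge1$. In this subsection, constants may depend on $D$. We need the following stability property of the LP, proved in Appendix A.3.

**Lemma 6.** *If $\Theta_n\subseteq[-D,D]$, $\omega\ge2$ and $0<\beta\le1/(4D)$, then $\Lambda_{\omega+2\beta}\le(1+C\beta)\Lambda_{\omega-2\beta}$.*

**Theorem 4.** *Let $\omega=\sqrt{\log(1/\eta_n)}$. As $\eta_n\to0$,*
$$G(\boldsymbol\Theta,\boldsymbol\eta)=(4+o(1))\,\Lambda_\omega^2,$$
*uniformly over $n$ and over all hierarchical profiles with $\Theta_n\subseteq[-D,D]$.*

*Proof.* Write $\Lambda=\Lambda_\omega$. The function $M/\int M$ is feasible in (5). Every feasible $K$ satisfies $K\le\omega/\pi$, because $|\hat K|\le1$. Hence
$$e^{-\omega^2}/C\le\Lambda\le\omega e^{-\omega^2}. \tag{10}$$
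Fix a small $\beta>0$.

We begin with the lower bound. By Lemma 6, some $K_0$ feasible at bandwidth $\omega-2\beta$ has $\operatorname{val}(K_0)\ge(1-C\beta)\Lambda$. Let $K_1(\theta)=K_0(\theta)V(\beta\theta)$. Then $K_1\in\mathcal V_{\omega-\beta}$ and $\operatorname{val}(K_1)\ge(1-C\beta)\Lambda$. Since $\operatorname{val}(K_1)\le\Lambda\int K_1$, we have $1/2\le\int K_1\le1$. Thus $K=K_1/\int K_1$ satisfies
$$\operatorname{val}(K)\ge(1-C\beta)\Lambda,\qquad\int(1+\theta^2)^2K\le C_\beta.$$

Take $k$ from Lemma 2(a), and apply Lemma 4 with $\alpha=2\Lambda$ and $\kappa=\beta$. By (10),
$$\gamma\le2\alpha(1+1/\beta)\int u^2\le C_\beta\,\omega^{13}e^{(\omega-\beta)^2-\omega^2}\to0.$$
For small $\eta_n$, implication (3) therefore gives
$$G\ge8(1-C\beta)\Lambda^2-4(1+3\beta)^2\Lambda^2\ge(4-C\beta)\Lambda^2.$$

For the upper bound, put $p=(1+\beta)\Lambda_{\omega+2\beta}$. By Lemma 6, $\Lambda\le p\le(1+C\beta)\Lambda$. Theorem 2 gives an $(\omega+2\beta)$-flat measure with $p\,\nu(\Theta_i)\ge(1+\beta)\eta_i$ for all $i$. At scale $\sigma=\omega$, Lemma 2(b) bounds its ripple by
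$$\tau=C_\beta\,\omega^Ce^{-(\omega+\beta)^2/2}.$$
We have $\sigma\tau\to0$, and (10) gives $\sigma\tau^2=o(p)$. For small $\eta_n$, the hypotheses of Lemma 5 hold, and it gives $G\le(4+o(1))p^2\le(4+C\beta)\Lambda^2$.

All the estimates are uniform in the profile, and $\beta$ is arbitrary. ∎

**Corollary 5.** *Fix nested compact intervals $\Theta_i$ of lengths $|\Theta_i|\ge0$. As $\eta_n\to0$,*
$$G(\boldsymbol\Theta,\boldsymbol\eta)=(4+o(1))\max_{i}\left(\frac{\eta_i}{|\Theta_i|+2\pi/\sqrt{\log(1/\eta_n)}}\right)^2.$$

*Proof.* Translate so that $0\in\Theta_1$, and let $h=2\pi/\omega$. Then $\nu_\omega(\Theta_i)\ge(1-o(1))(|\Theta_i|+h)$ for every $i$. Theorem 2 gives
$$\Lambda_\omega\le(1+o(1))\max_i\frac{\eta_i}{|\Theta_i|+h}.$$

Conversely, $\operatorname{val}(K)\ge\eta_i\min_{\Theta_i}K$ for each $i$. If $\Theta_i$ is a point, take $K=K_\omega$. Otherwise, convolve $K_\omega$ with the uniform density on the $\omega^{-1/2}$-neighborhood of $\Theta_i$. The mass of $K_\omega$ outside $[-\omega^{-1/2},\omega^{-1/2}]$ tends to zero, so in both cases $\min_{\Theta_i}K\ge(1-o(1))/(|\Theta_i|+h)$. Apply Theorem 4. ∎

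Thus, at low accuracy, a hierarchy of intervals is asymptotically worth as much as its best member. A predicted point acts as an interval of length $2\pi/\sqrt{\log(1/\eta_n)}$.

## 5 Application: Normal mean in the plane

We use the solution of Turán's problem for the ball [11, 18, 20]. It states that a continuous positive definite function $F$ on $\mathbb R^d$, supported in a ball $\mathcal B$ centered at the origin, satisfies $\int F\le2^{-d}\operatorname{vol}(\mathcal B)F(0)$. Apply this to $F=\hat K$ with $d=2$. Every feasible $K$ in (5) then satisfies
$$K(0)\le\frac{\omega^2}{16\pi}. \tag{11}$$

**Theorem 6.** *As $t\to0$ and $\eta\to0$,*
$$\log\frac1{s_2(t)}=(1+o(1))\frac{\ell}{t},\qquad G_2(\eta)=(1+o(1))\,\frac{\eta\log L}{L}.$$

*Proof.* Fix a small $\epsilon>0$.

**Upper bound on $s_2$.** Square the inverse transform of a smooth radial function that is supported in the disk $|\xi|<1/2$ and approximates its indicator. After normalization, this gives a radial Schwartz function $K\in\mathcal V_1$ with
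$$K\ge0,\qquad\int K=1,\qquad K(0)\ge\frac{1-\epsilon}{16\pi}.$$
Choose
$$\omega^2=(1-\epsilon)\ell,\qquad\alpha=\frac{4\pi t}{(1-\epsilon)^2\omega^2},\qquad Y=\frac{4\pi}{(1+\epsilon)^2\alpha}=\frac{(1-\epsilon)^3}{(1+\epsilon)^2}\,\frac\ell t.$$

Apply Lemma 2(a) to $\omega^2K(\omega\,\cdot)$. This gives a radial $k$ with $\int k=1$ and $|k|\le H\rho$, where
$$\rho(x)=\frac1{\pi(1+|x|^2)^2},\qquad H=C_\epsilon\omega^6e^{\omega^2/2}.$$
Note that $\int\rho=1$, and that $\alpha H^2\le C_\epsilon\omega^{10}t^\epsilon\to0$. The vector field
$$U(x)=\frac{x}{2\pi|x|^2}\int_{|x'|\le|x|}(k-\rho)(x')\,dx'$$
is bounded and Lipschitz, with $\operatorname{div}U=k-\rho$. Since $k-\rho$ has integral zero, $|U|\le CH\min(|x|,|x|^{-3})$. In particular, $|U|^2\le CH^2\rho$.

Put $y=\log(1+|x|^2)$, and define
$$b(y)=\frac4{(1+\epsilon)\max(Y-y,1)},\qquad g(x)=-\frac{b(y)\,x}{1+|x|^2}-2\alpha U(x).$$
The field $g$ is bounded and Lipschitz. Using $\operatorname{div}\frac{x}{1+|x|^2}=2\pi\rho$ and $|a+a'|^2\le(1+\epsilon)|a|^2+(1+1/\epsilon)|a'|^2$, we obtain
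$$2\operatorname{div}g+|g|^2\le-4\alpha k+\big(4\alpha+C_\epsilon\alpha^2H^2-4\pi b\big)\rho+\frac{|x|^2}{(1+|x|^2)^2}\big((1+\epsilon)b^2-4b'\big).$$
The coefficient of $\rho$ is nonpositive for small $t$, because
$$4\pi b\ge\frac{16\pi}{(1+\epsilon)Y}=4(1+\epsilon)\alpha.$$
The last term vanishes for $y<Y-1$ and is at most $16e^{1-Y}$ for $y>Y-1$. By (1),
$$R(A,\theta)\le2+16e^{1-Y}-4\alpha\omega^2K(\omega\theta).$$
Since $4\alpha\omega^2K(0)\ge t/(1-\epsilon)$ and $e^{-Y}=o(t)$, we have $R(A,0)\le2-t$ for small $t$. Hence $s_2(t)\le16e^{1-Y}$. As $\epsilon$ is arbitrary,
$$s_2(t)\le\exp\big(-(1-o(1))\,\ell/t\big). \tag{12}$$

**Upper bound on $G_2$.** Choose
$$\omega^2=(1+3\epsilon)\log L,\qquad\sigma^2=\frac1\epsilon,\qquad p=\frac{\eta\omega^2}{16\pi}.$$
By (11) and Theorem 2, there is an $\omega$-flat measure with $p\,\nu(\{0\})\ge\eta$. Here $v=1/(1+\epsilon)$. Lemma 2(b) with $\beta=1$ therefore gives a ripple bound $\tau$ with
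$$\tau^2=L^{-(1+3\epsilon)/(1+\epsilon)+o(1)}=o(1/L).$$

Let $N=1/p$ and $Z=\log(1+N)=(1+o(1))L$. Define
$$\psi(\theta)=\frac1Z\log\Big(1+\frac{N}{1+|\theta|^2}\Big),\qquad q=p\psi^2.$$
Concavity of the logarithm gives $\psi\ge(1+|\theta|^2)^{-1}$. Thus $\psi^2\ge w$ outside a disk that depends only on $\sigma$. We also have $\psi\ge1-|\theta|^2/Z$, which gives $\psi^2\ge w$ inside that disk once $Z$ is large. Hence $q\ge pw$.

Substituting $z=1+|\theta|^2$ gives
$$\int q=\frac{\pi p}{Z^2}\int_1^\infty\log^2(1+N/z)\,dz\le\frac C{Z^2}$$
and
$$I(q)=4p\int|\nabla\psi|^2\le\frac{16\pi p}{Z^2}\int_1^\infty\frac{N\,dz}{z(z+N)}=\frac{16\pi p}{Z}.$$
The measure $\Pi$ of Lemma 3 has mass $o(1)$ and satisfies $\Pi(\{0\})\ge\eta$. Lemma 1 and (6) give $G_2(\eta)\le(1+o(1))\eta\omega^2/L$. As $\epsilon$ is arbitrary,
$$G_2(\eta)\le(1+o(1))\,\frac{\eta\log L}{L}. \tag{13}$$

**Lower bounds.** Given $t$, choose $\eta$ so that $L=(1+\epsilon)\ell/t$. Then $\log L\sim\ell$, so (4) and (13) give $s_2(t)\ge\epsilon\eta t/2$ for small $t$. Thus
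$$\log\frac1{s_2(t)}\le(1+\epsilon+o(1))\frac\ell t.$$
Given $\eta$, choose $t=(1-\epsilon)(\log L)/L$. By (12), $s_2(t)\le\eta^{1+\epsilon/2}=o(\eta t)$. Hence (4) gives
$$G_2(\eta)\ge(1-\epsilon-o(1))\frac{\eta\log L}{L}.$$
Letting $\epsilon\to0$ completes the proof. ∎

## 6 Conclusion

We have determined the asymptotic price of a small improvement at a point in both dimensions where the usual estimator is admissible. The proofs treat the prediction accuracy as a variable and build estimators and priors from the two sides of one LP. On the line, the same LP gives the asymptotic value of arbitrary bounded hierarchical predictions.

The results are asymptotic, and the advantage over soft thresholding grows only logarithmically. We have not identified the $O(1)$ terms in Theorem 3 or the lower-order terms in Theorem 6. It would also be of interest to treat other noise distributions, for which the decay of the characteristic function should determine the usable bandwidth.

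## A Deferred proofs

### A.1 Proof of Theorem 2

Suppose first that $\nu$ exists, and let $K$ be feasible. For $0<\beta<1$, the function $K((1-\beta)\theta)V(\beta\omega\theta)$ is a nonnegative Schwartz function in $\mathcal V_\omega$. Its integral is at most $(1-\beta)^{-d}$. Flatness and Fatou's lemma, as $\beta\to0$, give $\int K\,d\nu\le1$.

Let $m_i=\min_{\Theta_i}K$ and $m_{n+1}=0$. The sequence $m_i$ is nonincreasing, and $K\ge\sum_i(m_i-m_{i+1})\mathbf 1_{\Theta_i}$. Summation by parts gives
$$\operatorname{val}(K)=\sum_{i=1}^n\eta_i(m_i-m_{i+1})\le p\int K\,d\nu\le p.$$

Conversely, suppose that $\Lambda_\omega\le p$. Let $\mathcal M$ be the set of measures $\sum_i(\eta_i-\eta_{i-1})\mu_i$, where each $\mu_i$ is a probability measure on $\Theta_i$. This set is convex and weakly compact, and $\operatorname{val}(K)=\min_{\mu\in\mathcal M}\int K\,d\mu$.

The pairing is bilinear and continuous in $\mu$, and the feasible functions form a convex set. The minimax theorem [10] therefore allows the supremum and minimum to be exchanged. We obtain $\mu\in\mathcal M$ with $\int K\,d\mu\le p$ for every feasible $K$. Hence
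$$T(F)=p\int F\,d\theta-\int F\,d\mu$$
is a positive linear functional on $\mathcal V_\omega$.

Let $\mathcal E$ be the space of continuous functions $F$ for which $F/M$ is bounded. Every member of $\mathcal E$ is dominated by a multiple of $M\in\mathcal V_\omega\cap\mathcal E$. By the M. Riesz extension theorem, $T$ extends from $\mathcal V_\omega\cap\mathcal E$ to a positive functional on $\mathcal E$. On compactly supported functions, the extension is integration against a nonnegative Radon measure $\mu'$. Positivity gives $\int M\,d\mu'\le T(M)<\infty$.

If $F$ is Schwartz, then $F/M\to0$ at infinity. For each $\epsilon>0$, there is thus a compactly supported continuous $F_\epsilon$ with $|F-F_\epsilon|\le\epsilon M$. Consequently $|T(F)-\int F\,d\mu'|\le2\epsilon T(M)$, and so $T(F)=\int F\,d\mu'$.

It follows that $\nu=(\mu+\mu')/p$ is $\omega$-flat. Finally, $p\,\nu(\Theta_i)\ge\mu(\Theta_i)\ge\eta_i$, because the sets are nested. ∎

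### A.2 Proof of Lemma 2

Both parts use the Fourier inversion bound
$$(1+|x|^2)^2|F(x)|\le\int\big|(1-\Delta)^2\hat F\big|. \tag{14}$$

(a) The function $\hat K$ is $C^4$ and vanishes for $|\xi|\ge\omega$. Its derivatives of order at most four are bounded by $B$. Those of $\hat k$ are therefore bounded by $CB\omega^4e^{\omega^2/2}$, and they are supported in a set of volume at most $C\omega^2$. Now (14) gives the decay estimate. The two identities follow from $\hat k\hat\varphi=\hat K$ and $\hat k(0)=\hat K(0)$.

(b) Applying flatness to the translates of $V$ shows that every unit ball has $\nu$-measure at most $C$. Hence
$$\int(1+|x-\theta|^2)^{-2}d\nu(\theta)\le C\qquad\text{for all }x.$$

Choose a smooth radial cutoff $\chi$ that equals $1$ for $|\xi|\le\omega-\beta$ and $0$ for $|\xi|\ge\omega$, with derivatives of order at most four bounded by $C_\beta$. Let $F$ be $\varphi_v$ or one of its first partial derivatives. Write $F=F_1+F_2$, where $\hat F_1=\chi\hat F$.

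Flatness gives $F_1*\nu=\hat F(0)$, which is $1$ for $\varphi_v$ and $0$ for its derivatives. Since $1/2\le v\le1$, inequality (14) gives
$$|F_2(x)|\le C_\beta\,\omega^Ce^{-v(\omega-\beta)^2/2}(1+|x|^2)^{-2}.$$
Convolving this bound with $\nu$ proves the claim. ∎

### A.3 Proof of Lemma 6

Let $a=\omega+2\beta$ and $b=\omega-2\beta$, and let $K$ be feasible at bandwidth $a$. Fix a real Schwartz function $S$ with $\hat S=1$ on $[-1,1]$. Put $S_a(x)=aS(ax)$ and $M_a(x)=aM(ax)$. Then $K=K*S_a$, and $\sup_{|y|\le1}|S'(x+y)|\le CM(x)$. Since $K\ge0$, it follows that
$$K(x+y)\le K(x)+Ca|y|\,(K*M_a)(x)\qquad\text{whenever }a|y|\le1.$$

For $|\theta|\le D$, apply this with $x=b\theta/a$ and $y=\theta-x$, so that $a|y|\le4\beta D\le1$. We find that
$$\tilde K(\theta)=\big(K+C\beta\,K*M_a\big)(b\theta/a)$$
dominates $K$ on $[-D,D]$.

The function $\tilde K$ is nonnegative and lies in $\mathcal V_b$. Its integral is $(a/b)(1+C\beta\int M)$, which is at most $1+C\beta$ after enlarging $C$. Therefore
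$$\operatorname{val}(K)\le\operatorname{val}(\tilde K)\le(1+C\beta)\Lambda_b.$$
Taking the supremum over $K$ completes the proof. ∎
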